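# Optimal Low-Rank Matrix Completion with Pairwise Penalties: Self-Normalized Weights Suffice and Fixed Weights Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise penalties are meant to improve low-rank matrix completion when the latent features form subgroups. The error bound of Ji, Tan, Xu and Chi covers only a group-counting penalty on a finite grid. We analyze continuous penalties, including MCP and SCAD. Consider a bounded $n\times m$ matrix of rank $d$, with $k$ row subgroups and $\ell$ column subgroups, of which $s$ noisy entries are observed on average. With suitably self-normalized weights, the penalized least-squares estimator has mean squared error of order
$$\big(d(k+\ell)+n\min\{d,\log k\}+m\min\{d,\log\ell\}\big)/s,$$
without knowledge of $d$, $k$ or $\ell$. This rate is minimax optimal, whereas the earlier estimator can lose a factor $\log n$. Under sparse sampling, when the cost of the unknown labels dominates, we also find the exact minimax constant. Finally, with fixed weights of balanced degree, no monotone or unimodal pairwise penalty improves on the plain low-rank rate in the worst case, however it is tuned.

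## I. Introduction

A partially observed matrix $M\in\mathbb R^{n\times m}$ is commonly completed by fitting a product $XY^T$, with $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{m\times d}$. To exploit similarities among the rows $x_i$ of $X$ and $y_j$ of $Y$, Ji, Tan, Xu and Chi [1] proposed minimizing
$$\|M-XY^T\|_\Omega^2+\alpha\big(\|X\|_F^2+\|Y\|_F^2\big)+\sum_{i<j}w_{ij}\,p_X(\|x_i-x_j\|)+\sum_{i<j}u_{ij}\,p_Y(\|y_i-y_j\|).\tag{1}$$
Here $\|\cdot\|_\Omega$ is the Frobenius norm over the observed set $\Omega$. The penalties may be non-convex, such as MCP [2] or SCAD [3], as in concave fusion for regression [4].

Their main statistical result, [1, Theorem 3], assumes that the true features form $k$ row subgroups and $\ell$ column subgroups. It concerns an estimator that searches a finite grid and penalizes the number of subgroups. That number is a pairwise indicator penalty whose weights depend on $(X,Y)$. With $s$ expected observations, the mean squared error bound is summarized in [1] as
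$$O\big((d(k+\ell)+n+m)\log(n\vee m)/s\big).\tag{2}$$
The full inequality also has a discretization term that does not decrease with $s$. We compare with the more favorable form (2).

### A. Our contributions

First, we give weights under which every saturating pairwise penalty satisfies an oracle inequality, with no grid and no factor $\log(n\vee m)$ (Theorem 1). A change of estimator is needed, because the estimator of [1] really can lose this factor (Proposition 1).

Second, we show that the resulting rate is minimax optimal for every rank and all numbers of subgroups (Theorem 2). In the sparse, label-dominated regime we determine the minimax risk up to a factor $1+o(1)$ (Theorem 3).

Third, we show that the dependence of the weights on the features matters. With fixed balanced weights, global minimizers of (1) have worst-case error at least of order $d(n+m)/s$ (Theorem 4).

Our results are statistical. We do not revisit the convergence analysis of [1], and we do not claim that our estimators are computable in polynomial time.

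### B. Organization of the paper and notations

Section II defines the estimator. Section III states the results and compares them with earlier work. Section IV concludes, and the Appendix contains the proofs.

**Notations:** $\|\cdot\|_\infty$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the entrywise maximum, nuclear and operator norms. Vector norms are Euclidean, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $g$ denotes a standard Gaussian variable.

## II. Optimization Framework

**Assumption 1.** The function $p:[0,\infty)\to[0,1]$ is lower semicontinuous, $p(0)=0$, and $p(z)=1$ for $z\ge1$.

After rescaling, this covers MCP, $p(z)=1-(1-z)_+^2$, as well as SCAD, the capped $\ell_1$ penalty and the indicator $\mathbf 1(z>0)$.

Let $H$ have rows $h_1,\dots,h_n$. For an integer $d\ge1$ and a bandwidth $\gamma>0$, put
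$$p_{ij}=p\big(\sqrt d\,\|h_i-h_j\|/\gamma\big),\qquad K_i=\sum_{j=1}^n(1-p_{ij})\in[1,n].$$
If $H=XY^T$ and $Y$ has orthonormal columns, then $\|h_i-h_j\|=\|x_i-x_j\|$. Thus $K_i$ is a soft count of the features close to $x_i$. Define
$$f_d(K)=\min\Big\{d,\ \frac dK+\log\frac nK\Big\},\qquad \operatorname{pen}^{\rm row}_d(H)=\sum_{i=1}^nf_d(K_i).$$
Each row pays either for a free vector in $\mathbb R^d$, or for a label and a share of a common vector. Equivalently,
$$\operatorname{pen}^{\rm row}_d(H)=d+\sum_{i,j}w_i\,p_{ij},\qquad w_i=\frac{f_d(K_i)-d/n}{n-K_i}\ge0,$$
with $0/0=0$. The idea of weights that depend on $K_i$ comes from [1, Proposition 2], which uses $1/(K_i(n-K_i))$.

Define the column penalty symmetrically, and let $\operatorname{pen}_d$ be the sum of the two. Given an entry bound $A>0$, our estimator $\widehat M$ is the matrix part of any measurable solution of
$$\min\Big\{\|M-H\|_\Omega^2+\lambda\operatorname{pen}_d(H):\ 1\le d\le n\wedge m,\ \operatorname{rank}H\le d,\ \|H\|_\infty\le A\Big\}.\tag{3}$$
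The minimum is attained because the objective is lower semicontinuous on a compact set.

## III. Statistical Properties

### A. Subgroup-based Model

Let $M=M^*+N$, where $\|M^*\|_\infty\le A$ and $N$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, $\sigma>0$. Each entry is observed independently with probability $\rho=s/(nm)\in(0,1]$. Put $v=\sigma^2+A^2$.

Let $2\le k\le n$, $2\le\ell\le m$ and $1\le d\le k\wedge\ell$. Denote by $\Theta(d,k,\ell)$ the set of matrices with entries in $[-A,A]$, rank at most $d$, at most $k$ distinct rows and at most $\ell$ distinct columns. Define
$$\Phi=d(k+\ell)+n\min\{d,\log k\}+m\min\{d,\log\ell\},\qquad \mathcal R=\inf_{\widetilde M}\sup_{M^*\in\Theta(d,k,\ell)}\frac{\mathbb E\|\widetilde M-M^*\|_F^2}{nm}.$$

The model of [1] also requires $\|X^*\|_\infty\le C_x$ and $\|Y^*\|_\infty\le C_y$. When $C_xC_y\ge A$ this gives the same class. Indeed, let $Y^{*T}$ be a maximum-volume basis chosen among the rows of $M^*$. Cramer's rule gives $\|X^*\|_\infty\le1$, and the factors inherit the subgroups.

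### B. Estimation Error Bound

**Theorem 1.** *Suppose Assumption 1 holds. There is an absolute constant $C_0$ such that, if $\lambda\ge C_0v$ and $0<\gamma\le\sqrt{v/\rho}\,/\log_2(4(n\vee m))$, then for every $M^*$ with $\|M^*\|_\infty\le A$,*
$$\mathbb E\|\widehat M-M^*\|_F^2\le\min_{(d,H)}\Big\{4\|H-M^*\|_F^2+\frac{4\lambda}{\rho}\operatorname{pen}_d(H)\Big\}+\frac{Cv(n+m)}{\rho}.\tag{4}$$
*The minimum is over the feasible set of (3). In particular, for $\lambda=C_0v$ and all $(d,k,\ell)$,*
$$\sup_{M^*\in\Theta(d,k,\ell)}\frac{\mathbb E\|\widehat M-M^*\|_F^2}{nm}\le C\min\Big\{A^2,\frac{v\Phi}{s}\Big\}.\tag{5}$$

No separation, incoherence or minimum sample size is assumed. Inequality (4) also covers approximate and unbalanced subgroups. For example, if all but $n/d$ rows fall into a bounded number of subgroups, the row penalty is $O(n)$.

Up to constants, (5) is never larger than (2). It removes the logarithm from the term $d(k+\ell)$, and it reduces the cost per row from $\log(n\vee m)$ to $\min\{d,\log k\}$.

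Two extreme cases have been studied before, and we claim no new rate for them.

- **No rank constraint.** Gao, Lu, Ma and Zhou [5] obtain $v(k\ell+n\log k+m\log\ell)/s$. Klopp, Lu, Tsybakov and Zhou [6] refine this rate for full observations. They also treat real-valued sparse factors, with a logarithmic loss.
- **No subgroups.** The rate $d(n+m)/s$ is obtained up to a logarithm in [7]. The logarithm is removed in [8], [9] under sample-size conditions.

Taking the best of these bounds and (2) does not give (5). If $n=m$, $k=\ell\asymp n/\log^2n$ and $d\asymp\log^3n$, then $\Phi\asymp n\log n$, while each earlier numerator is at least of order $n\log^2n$.

The logarithm in (2) is not merely an artifact of its proof.

**Proposition 1.** *Let $n=m$, $\rho=1/2$, $\sigma=A=1$, $d=\lfloor\frac12\log_2n\rfloor$ and $M^*=0$. Let $K_0\ge n$ be a power of two. The estimator $\check M=XY^T$ of [1] minimizes*
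$$\|M-XY^T\|_\Omega^2+\lambda\big(\#\{x_i\}+\#\{y_j\}\big)$$
*over factors with entries in $[-1,1)\cap(2/K_0)\mathbb Z$, subject to $\|XY^T\|_\infty\le1$. Here $\#$ counts distinct vectors. For large $n$ and every $0\le\lambda\le\sqrt n$,*
$$\mathbb E\|\check M-M^*\|_F^2/n^2\ge c(\log n)/n.$$

This range includes the tuning $\lambda\asymp d\log n$ of [1]. At the same matrix, Theorem 1 gives $O(1/n)$.

### C. Minimax Optimality

**Theorem 2.** *If $\rho\le1/2$, then $\mathcal R\ge c\min\{A^2,v\Phi/s\}$. For arbitrary $\rho$, the same bound holds with $\sigma^2$ in place of $v$.*

Thus, for $\rho\le1/2$, (5) is optimal up to an absolute constant at every noise level.

We next identify the constant when the labels dominate. Put $\Lambda=n\log k+m\log\ell$ and
$$I_*=\frac{A^2}{\sigma^2}-\mathbb E\log\cosh\Big(\frac{A^2}{\sigma^2}+\frac A\sigma g\Big).$$
This is the mutual information between a uniform $\theta\in\{\pm A\}$ and $\theta+\sigma g$.

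**Theorem 3.** *(a) For every $\epsilon\in(0,1)$,*
$$\mathcal R\le\frac{A^2}{(1-\epsilon)I_*s}\Big(\Lambda+\frac{Cv}{\epsilon\sigma^2}\,d(k+\ell)\Big).$$
*(b) Fix $A$ and $\sigma$. Suppose that $\rho\to0$, $\log(k\ell)=o(d)$, $d(k+\ell)=o(\Lambda)$ and $\log\log(k\ell)=o(\log(k\wedge\ell))$. Then*
$$\mathcal R=(1+o(1))\,A^2\min\Big\{1,\ \frac{n\log k+m\log\ell}{I_*\,s}\Big\}.$$

Below $s=\Lambda/I_*$, no estimator asymptotically beats the zero matrix in the worst case. The upper bound in Theorem 3 is non-constructive, and we do not claim that (3) attains this constant. Channel-coding views of matrix completion appear in [10], [11], for exact recovery rather than minimax squared error.

### D. Limits of Fixed Weights

Call a nonzero, symmetric, nonnegative weight matrix with zero diagonal *$\kappa$-balanced* if each row sum is at most $\kappa$ times the average row sum. Complete graphs and regular graphs have $\kappa=1$.

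Call $p:[0,\infty)\to[0,\infty)$ *unimodal* if $p(0)=0$ and $p(z)\ge\min\{p(z'),p(z'')\}$ whenever $z'\le z\le z''$. This includes the zero function and all the examples in [1]: the squared, $\ell_1$, MCP, SCAD and M-type penalties.

**Theorem 4.** *Let $n\ge m\ge d\ge2$, $n\ge C\kappa^6$ and $s\ge n\max\{d,\log n\}$. For any deterministic $\kappa$-balanced weights $(w_{ij})$ and $(u_{ij})$, there is an $M^*\in\Theta(d,d,d)$ for which the following holds with probability at least $1/2$. For all $\alpha\ge0$ and all unimodal $p_X,p_Y$, every global minimizer of (1) satisfies*
$$\frac{\|XY^T-M^*\|_F^2}{nm}\ge c_\kappa\min\Big\{A^2,\frac{\sigma^2d(n+m)}s\Big\},$$
*where $c_\kappa>0$ depends only on $\kappa$. The same holds if the constraint $\|XY^T\|_\infty\le A$ is added.*

The event does not depend on $\alpha,p_X,p_Y$, so even oracle tuning does not help. For $n=m$, $k=\ell=d$ and fixed $A,\sigma,\kappa$, the loss relative to Theorem 1 is at least of order $d/\log d$.

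Luo and Gao [12] give low-degree evidence that efficient algorithms cannot substantially beat the low-rank rate in block models. Theorem 4 is unconditional and concerns global minimizers. It does not cover weights computed from the data, or weights known to agree with the true subgroups.

## IV. Conclusions

With self-normalized weights, saturating pairwise penalties adapt to the rank and to the subgroups at the minimax rate. With fixed balanced weights, the usual penalties gain nothing in worst-case order. The exact minimax constant outside the regime of Theorem 3 is not determined here, nor is the performance of data-driven nearest-neighbor weights.

## References

[1] K. Ji, J. Tan, J. Xu and Y. Chi, "Learning latent features with pairwise penalties in low-rank matrix completion," arXiv:1802.05821.

[2] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, 2010.

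[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *JASA*, 2001.

[4] S. Ma and J. Huang, "A concave pairwise fusion approach to subgroup analysis," *JASA*, 2017.

[5] C. Gao, Y. Lu, Z. Ma and H. H. Zhou, "Optimal estimation and completion of matrices with biclustering structures," arXiv:1512.00150.

[6] O. Klopp, Y. Lu, A. B. Tsybakov and H. H. Zhou, "Structured matrix estimation and completion," arXiv:1707.02090.

[7] V. Koltchinskii, K. Lounici and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Ann. Statist.*, 2011.

[8] O. Klopp, "Matrix completion by singular value thresholding: sharp bounds," *Electron. J. Stat.*, 2015.

[9] D. Liu and H. Weng, "Sharp bounds for multiple models in matrix completion," arXiv:2411.13199.

[10] S. T. Aditya, O. Dabeer and B. K. Dey, "A channel coding perspective of collaborative filtering," arXiv:0908.2494.

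[11] C. Suh, "Information theory of matrix completion," arXiv:1402.4225.

[12] Y. Luo and C. Gao, "Computational lower bounds for graphon estimation via low-degree polynomials," *Ann. Statist.*, 2024.

[13] A. Barron, L. Birgé and P. Massart, "Risk bounds for model selection via penalization," *Probab. Theory Relat. Fields*, 1999.

[14] T. Liang, A. Rakhlin and K. Sridharan, "Learning with square loss: localization through offset Rademacher complexity," *COLT*, 2015.

[15] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, 1996.

[16] J. Friedman, J. Kahn and E. Szemerédi, "On the second eigenvalue of random regular graphs," *STOC*, 1989.

[17] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Relat. Fields*, 2016.

[18] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

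[19] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[20] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[21] Y. Seginer, "The expected norm of random matrices," *Combin. Probab. Comput.*, 2000.

## Appendix

Index entries by $e$. Write $N_e=\sigma g_e$, $\xi_e=\mathbf 1(e\in\Omega)$ and $W_e=\xi_eg_e$. The excess loss is
$$L(H)=\|M-H\|_\Omega^2-\|M-M^*\|_\Omega^2=\|H-M^*\|_\Omega^2-2\sigma\langle W,H-M^*\rangle .$$

### A. Proof of Theorem 1

By scaling, assume $v=1$, so that $A,\sigma\le1$. For nonempty $\mathcal S\subset[-A,A]^{n\times m}$, put
$$Z(\mathcal S)=\sup_{H\in\mathcal S}\Big[\frac\rho4\|H-M^*\|_F^2-L(H)\Big].$$

The overall scheme is model selection by penalization [13]. Lemma 1 reduces the problem to an offset complexity in the sense of [14], and is analogous to Vitale's Gaussian inequality [15]. Lemma 2 combines the light/heavy decomposition of [16] with Grothendieck's inequality, which was used for sparse graphs in [17].

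**Lemma 1.** *With $t=1/20$,*
$$t^{-1}\log\mathbb Ee^{tZ(\mathcal S)}\le\mathbb E\sup_{H\in\mathcal S}\Big[162\langle W,H-M^*\rangle-\frac\rho4\|H-M^*\|_F^2\Big].$$

*Proof.* By separability and monotone convergence, we may assume $\mathcal S$ is finite. We first treat one entry. For arbitrary $a:\mathcal S\to\mathbb R$ and $\delta:\mathcal S\to[-2,2]$, we claim
$$\log\mathbb E\exp\max_{\mathcal S}\big[a+t\xi(2\sigma g\delta-\delta^2)+t\rho\delta^2/4\big]\le\mathbb E\max_{\mathcal S}\big[a+162t\xi g\delta-t\rho\delta^2/4\big].\tag{6}$$
Put $\phi=a+t\rho\delta^2/4$, and shift $a$ so that $\max\phi=0$. Let $\delta_0$ be the value of $\delta$ at a maximizer of $\phi$. The function
$$\psi(u)=\max_{\mathcal S}[\phi+u|\delta-\delta_0|]$$
is convex, nondecreasing, and zero for $u\le0$. In particular, $b\psi(u)\le\psi(bu)$ for $b\ge1$.

*Left side.* Let $U=\max[\phi+t(2\sigma g\delta-\delta^2)]$ and $U_0=t(2\sigma g\delta_0-\delta_0^2)$. Then
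$$U\le|g|/5,\qquad 0\le U-U_0\le\psi(t(2|g|+4)),\qquad \mathbb Ee^{U_0}\le e^{-0.9t\delta_0^2}\le1-t\delta_0^2/2 .$$
Since $e^U-e^{U_0}\le e^U(U-U_0)$, the left side of (6) is at most
$$\rho(\mathbb Ee^U-1)\le\rho\Big(-t\delta_0^2/2+\mathbb E\big[e^{|g|/5}\psi(t(2|g|+4))\big]\Big).$$

*Right side.* When $\xi=0$, the maximum is at least $-t\rho\delta_0^2/2$. When $\xi=1$, subtract the centered term $162tg\delta_0$ and use $\frac\rho2|\delta^2-\delta_0^2|\le2|\delta-\delta_0|$. The conditional expectation is then at least $-t\rho\delta_0^2/2+\mathbb EF(g)$, where
$$F(g)=\max[\phi-2t|\delta-\delta_0|+162tg(\delta-\delta_0)]\ge0 .$$
Since $\max\{F(g),F(-g)\}=\psi(t(162|g|-2))$, the right side of (6) is at least
$$\rho\big(-t\delta_0^2/2+\tfrac12\mathbb E\psi(t(162|g|-2))\big).$$

*Comparison.* The density of $g$ multiplied by $2e^{|x|/5}$ is at most five times the density of $2g$. Also $\mathbb P(|g|\ge1)\ge1/4$. Using the monotonicity and convexity of $\psi$, we get
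$$\begin{aligned}2\mathbb E\big[e^{|g|/5}\psi(t(2|g|+4))\big]&\le5\mathbb E\psi(4t(|g|+1))\le20\mathbb E\big[\psi(8t|g|)\mathbf 1_{|g|\ge1}\big]\\&\le\mathbb E\big[\psi(160t|g|)\mathbf 1_{|g|\ge1}\big]\le\mathbb E\psi(t(162|g|-2)).\end{aligned}$$
This proves (6).

*Tensorization.* Order the entries. Let $f_e(H)$ and $f'_e(H)$ be the terms added to $a$ on the left and right of (6), with $\delta=H_e-M^*_e$. Put
$$J_r=\log\mathbb E_{\le r}\exp\mathbb E_{>r}\max_H\Big[\sum_{e\le r}f_e(H)+\sum_{e>r}f'_e(H)\Big],$$
where subscripts indicate which entries are integrated. The functional $\log\mathbb E_r\exp$ is convex, so $\log\mathbb E_r\exp\mathbb E_{>r}\le\mathbb E_{>r}\log\mathbb E_r\exp$. Applying (6) to entry $r$ gives $J_r\le J_{r-1}$. The lemma is the inequality $J_{nm}\le J_0$. ∎

Let $\mathcal P$ and $\mathcal Q$ be partitions of the rows and columns, and put $q=|\mathcal P|+|\mathcal Q|$. A matrix is *block-constant* if it is constant on each product of cells.

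**Lemma 2.** *There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma^2\le Cq^2$ such that every block-constant $\Delta$ satisfies*
$$\langle W,\Delta\rangle\le\Gamma\big(\|\Delta\|_\infty+\sqrt{\rho/q}\,\|\Delta\|_*\big).$$

*Proof.* Put $T=\sqrt{q/\rho}$. Let $\Gamma$ be the supremum of $\langle W,\Delta\rangle$ over block-constant $\Delta$ with $\|\Delta\|_\infty\le1$ and $\|\Delta\|_*\le T$. The stated inequality follows by homogeneity, so it remains to bound $\mathbb E\Gamma^2$.

Let $n_a,m_b$ be the cell sizes. By the singular value decomposition, such a $\Delta$ has block values $\langle u_a,v_b\rangle$ with $\sum_an_a\|u_a\|^2\le T$ and $\sum_bm_b\|v_b\|^2\le T$.

Round $\|u_a\|^2$ up to the nearest integer multiple $\alpha_a^2$ of $T/(|\mathcal P|n_a)$. The integers involved sum to at most $2|\mathcal P|$. Hence there are at most $\binom{3|\mathcal P|}{|\mathcal P|}\le8^{|\mathcal P|}$ possible vectors $\alpha$, and each satisfies $\sum_an_a\alpha_a^2\le2T$. Define $\beta_b$ from $v_b$ in the same way. For $e$ in block $(a,b)$, put $\theta_e=\alpha_a\beta_b$. Then $\rho\sum_e\theta_e^2\le4q$.

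Grothendieck's inequality states that, for any real matrix $B$ and vectors $u'_a,v'_b$ of norm at most one,
$$\sum_{a,b} B_{ab}\langle u'_a,v'_b\rangle\le2\max_{\varepsilon_a,\varepsilon'_b\in\{\pm1\}}\sum_{a,b} B_{ab}\varepsilon_a\varepsilon'_b.$$
Apply it to the entries with $\theta_e\le1$, and use $|\Delta_e|\le1$ on the others. This bounds $\Gamma/2$ by the maximum of at most $16^q$ variables of the form
$$V=\sum_{\theta_e>1}|W_e|+\sum_{\theta_e\le1}\pm\theta_eW_e .$$
We have $\mathbb Ee^{|W_e|}\le e^{2\rho}$, and $\mathbb Ee^{\theta W_e}\le e^{\rho\theta^2}$ for $|\theta|\le1$. Therefore $\mathbb Ee^V\le\exp(2\rho\sum_e\theta_e^2)\le e^{8q}$. It follows that $\mathbb Ee^{\Gamma/2}\le e^{11q}$, which gives $\mathbb E\Gamma^2\le Cq^2$. ∎

Let $\mathcal S=\mathcal S(\mathcal P,\mathcal Q,d)$ be the set of block-constant matrices of rank at most $d$ with entries in $[-A,A]$. Let $\Pi_{\mathcal P},\Pi_{\mathcal Q}$ be the projections that average over cells, and put $\bar H=\Pi_{\mathcal P}H\Pi_{\mathcal Q}$. Define
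$$\mathcal S^+=\Big\{H:\ \operatorname{rank}H\le d,\ \|H\|_\infty\le A,\ \|H-\bar H\|_F^2\le\frac{n+m}{\rho d}\Big\}.$$

**Lemma 3.** *We have $\log\mathbb Ee^{tZ(\mathcal S)}\le Cdq$ and $\log\mathbb Ee^{tZ(\mathcal S^+)}\le C(dq+n+m)$.*

*Proof.* Let $H_0$ be a point of $\mathcal S$ nearest to $M^*$. For $H\in\mathcal S$, the matrix $\Delta=H-H_0$ is block-constant and satisfies
$$\|\Delta\|_F\le2\|H-M^*\|_F,\qquad \|\Delta\|_\infty\le2,\qquad \|\Delta\|_*\le\sqrt{2d}\,\|\Delta\|_F.$$
Since $\mathbb E\langle W,H_0-M^*\rangle=0$, Lemma 2 gives
$$\mathbb E\sup_{\mathcal S}\Big[162\langle W,H-M^*\rangle-\frac\rho8\|H-M^*\|_F^2\Big]\le\mathbb E\sup_{x\ge0}\Big[162\,\Gamma\big(2+x\sqrt{2d/q}\big)-\frac{x^2}{32}\Big]\le Cdq.\tag{7}$$
With Lemma 1, this proves the first bound.

For $H\in\mathcal S^+$ we have $\bar H\in\mathcal S$. The remainder $E=H-\bar H$ has rank at most $2d$, and $\|E\|_\infty\le2$. Lemma 2 for the partitions into singletons gives $\langle W,E\rangle\le4\Gamma_0$, where $\mathbb E\Gamma_0\le C(n+m)$. Moreover,
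$$\tfrac\rho4\|H-M^*\|_F^2\ge\tfrac\rho8\|\bar H-M^*\|_F^2-\tfrac14(n+m).$$
Combining these facts with (7) and Lemma 1 proves the second bound. ∎

**Lemma 4.** *There are numbers $\operatorname{len}(\mathcal P)\ge0$, indexed by the partitions of $[n]$, with $\sum_{\mathcal P}e^{-\operatorname{len}(\mathcal P)}\le4^n$ and the following property. For every $(d,H)$, some $\mathcal P$ satisfies*
$$d|\mathcal P|+\operatorname{len}(\mathcal P)\le4\operatorname{pen}_d^{\rm row}(H),\qquad\|H-\Pi_{\mathcal P}H\|_F^2\le n/(\rho d).$$

*Proof.* A *code* consists of a set $F\subset[n]$, a list of positive integers $b_1,\dots,b_J$ with sum at most $n$, and labels $z_i\in[J]$ for $i\notin F$. It describes the partition in which the elements of $F$ are singletons and the others are grouped by label. Its length is $\sum_{i\notin F}\log(n/b_{z_i})$.

There are $2^n$ sets $F$ and at most $2^n$ lists. For each choice of these, the sum of $e^{-\text{length}}$ over the labels is at most one. Let $\operatorname{len}(\mathcal P)$ be the smallest length of a code describing $\mathcal P$. The summability claim follows.

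Given $(d,H)$, put $r=\gamma/\sqrt d$. Let $\mathcal B_i=\{j:\|h_i-h_j\|<r\}$ and $B_i=|\mathcal B_i|$, so that $B_i\ge K_i$. Call $i$ *good* if $B_j\le2B_i$ for all $j\in\mathcal B_i$. From an index that is not good, we can move to a neighbor whose count is more than twice as large. Every index therefore reaches a good one in at most $\log_2n$ moves.

Scan the good indices in decreasing order of $B_i$. Select $i$ as a *center* if $\mathcal B_i$ is disjoint from the neighborhoods of all earlier centers. Every index $i$ then has a center $c(i)$ with
$$B_{c(i)}\ge B_i,\qquad\|h_i-h_{c(i)}\|\le r(\log_2n+2)\le(\rho d)^{-1/2}.$$
The centers have disjoint neighborhoods, so $\sum_cB_c\le n$. Each center satisfies $\sum_{j\in\mathcal B_c}1/B_j\ge1/2$, so there are at most $2\sum_j1/K_j$ centers.

Use the code with $F=\{i:f_d(K_i)=d\}$, list $(B_c)$ and labels $c(i)$. For $i\notin F$ we have $\log(n/B_{c(i)})\le f_d(K_i)$, so the length is at most $\operatorname{pen}^{\rm row}_d(H)$. Since $d/K\le f_d(K)$,
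$$d|\mathcal P|\le d|F|+2\sum_jd/K_j\le3\operatorname{pen}^{\rm row}_d(H).$$
The distortion bound holds because the mean of a cell minimizes the sum of squared distances to its rows. ∎

**Proof of Theorem 1.** Apply Lemma 4 to the rows and columns of a feasible $(d,H)$. Since
$$\|H-\bar H\|_F^2\le\|H-\Pi_{\mathcal P}H\|_F^2+\|H-H\Pi_{\mathcal Q}\|_F^2,$$
we obtain $H\in\mathcal S^+(\mathcal P,\mathcal Q,d)$ and $dq+\operatorname{len}(\mathcal P)+\operatorname{len}(\mathcal Q)\le4\operatorname{pen}_d(H)$. Put
$$Z_*=\sup_{(d,H)}\Big[\frac\rho4\|H-M^*\|_F^2-L(H)-\lambda\operatorname{pen}_d(H)\Big].$$
For $\lambda\ge C_0$ with $C_0$ large, Lemma 3 gives
$$\mathbb Ee^{tZ_*}\le\sum_{d,\mathcal P,\mathcal Q}e^{C(dq+n+m)-\frac{t\lambda}4(dq+\operatorname{len}(\mathcal P)+\operatorname{len}(\mathcal Q))}\le n\,4^{n+m}e^{C(n+m)}.$$
Hence $\mathbb EZ_*\le C(n+m)$. For any fixed feasible $(d,H)$, optimality in (3) gives
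$$\tfrac\rho4\|\widehat M-M^*\|_F^2\le Z_*+L(H)+\lambda\operatorname{pen}_d(H).$$
Taking expectations proves (4), because $\mathbb EL(H)=\rho\|H-M^*\|_F^2$.

Now let $H=M^*\in\Theta(d,k,\ell)$, with row subgroup sizes $n_a$. Each $K_i$ is at least the size of the subgroup of $i$, and $f_d$ is nonincreasing. Hence
$$\operatorname{pen}^{\rm row}_d(M^*)\le\min\Big\{nd,\ dk+\sum_an_a\log\frac n{n_a}\Big\}\le dk+n\min\{d,\log k\}.$$
The columns are treated likewise. Since $n+m\le C\Phi$ and the mean squared error never exceeds $4A^2$, (5) follows. ∎

### B. Proof of Proposition 1

The next lemma constructs a matrix that fits the noise. It is used again for Theorem 4.

**Lemma 5.** *Let $r$ be an integer with $1\le r\le\rho m$. There are a random $U\in\{\pm r^{-1/2}\}^{n\times r}$ and a fixed $V\in\{0,1\}^{m\times r}$ with the following properties.*

1. *All rows of $U$ and $V$ have norm at most one. Within each matrix, unequal rows are at distance in $[1,2]$.*
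2. *The matrix $S=\sqrt r\,UV^T$ satisfies $\|S\|_\infty\le1$.*
3. *$\mathbb E\langle W,S\rangle\ge n\sqrt{\rho mr}/9$ and $\operatorname{Var}\langle W,S\rangle\le n\rho mr$.*

*Proof.* Take $r$ disjoint strips of $w=\lfloor m/r\rfloor$ columns, and let the columns of $V$ be their indicators. Let $T_{ia}$ be the sum of row $i$ of $W$ over strip $a$. Then $\mathbb ET_{ia}^2=\rho w\ge1/2$ and $\mathbb ET_{ia}^4\le9(\rho w)^2$. Hölder's inequality gives $\mathbb E|T_{ia}|\ge\sqrt{\rho w}/3$.

Fix a maximal subset of $\{\pm1\}^r$ with pairwise Hamming distances at least $r/4$. Let row $i$ of $\sqrt rU$ be a member of this set nearest to $(\operatorname{sign}T_{ia})_a$, chosen by a fixed rule. Zero sums receive independent fair signs. By maximality, the two vectors agree in at least $3r/4$ places.

The signs are independent of the magnitudes. Row $i$ therefore contributes to $\langle W,S\rangle$ a term with mean at least $r\sqrt{\rho w}/6\ge\sqrt{\rho mr}/9$. Its second moment is at most $r^2\rho w\le\rho mr$, and different rows contribute independently. This proves property 3. Properties 1 and 2 hold by construction. ∎

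**Proof of Proposition 1.** Apply Lemma 5 with $r=d$. Choose $\delta\in K_0^{-1}\mathbb Z$ between $\frac1{40}\sqrt{d/n}$ and $\frac1{20}\sqrt{d/n}$. The factors $X=\frac12\sqrt dU$ and $Y=2\delta V$ are feasible, and their penalty is at most $\lambda(2^d+d+1)\le2n$. By optimality, for large $n$,
$$\mathbb E[-L(\check M)]\ge\mathbb E[-L(\delta S)]-2n\ge\tfrac29\delta n\sqrt{nd/2}-\tfrac12\delta^2n^2-2n\ge cnd .$$
On the other hand, $-L(\check M)\le2\sqrt d\,\|W\|_{\rm op}\|\check M\|_F$. Jensen's inequality gives $\mathbb E\|W\|_{\rm op}^2\le\mathbb E\|(g_e)\|_{\rm op}^2\le Cn$. By Cauchy–Schwarz, $\mathbb E\|\check M\|_F^2\ge cnd$. ∎

### C. Proof of Theorem 2

We use an Assouad-type construction. Let $(a,b)$ be either
$$\big(\lceil k/2\rceil,\ \lceil d/2\rceil\big)\qquad\text{or}\qquad\big(n,\ \lceil\tfrac12\min\{d,\lfloor\log_2k\rfloor\}\rceil\big).$$
Place an $a\times b$ array of equal rectangles of area $u$ in a corner of the matrix. Give the rectangles independent values, uniform on $\{0,\delta\}$ with $\delta\le A$, and set all other entries to zero.

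The rank is at most $b\le d$, and there are at most $b+1\le\ell$ distinct columns. There are at most $a+1\le k$ distinct rows in the first case and at most $2^b\le k$ in the second. So the prior is supported on $\Theta(d,k,\ell)$. Its Bayes risk is $abu$ times the Bayes risk for the value of one rectangle.

The largest possible area is $u_0=\lfloor n/a\rfloor\lfloor m/b\rfloor\ge nm/(4ab)$. Take $u=u_0$ and $\delta^2=\min\{A^2,\sigma^2/(\rho u)\}$. The two possible laws of the data in a rectangle have Kullback–Leibler divergence $\rho u\delta^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, the risk for its value is at least $c\delta^2$. Hence
$$\mathcal R\ge c\min\{A^2,\sigma^2ab/s\}.$$

If $\rho\le1/2$, take instead $\delta=A$ and an area $u$ between $\frac12\min\{u_0,1/\rho\}$ and $\min\{u_0,1/\rho\}$. Such an area exists, because lengthening one side by one at most doubles the area. A rectangle is entirely unobserved with probability at least $1/4$, so
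$$\mathcal R\ge c\min\{A^2,A^2ab/s\}.$$

Among these two constructions and their transposes, one has $ab\ge c\Phi$. This proves the theorem. ∎

### D. Proof of Theorem 3

For a law $\pi$, let $I(\pi)$ be the mutual information between $\theta\sim\pi$ and $\theta+\sigma g$.

**Lemma 6.** *Every finitely supported $\pi$ on $[-A,A]$ satisfies $\operatorname{Var}(\pi)\le A^2I(\pi)/I_*$.*

*Proof.* The law $\pi$ is a mixture of laws with the same mean and at most two atoms. The variance is affine on such mixtures, and $I$ is concave. After a translation, we may therefore assume that $\pi$ has atoms $\pm a$, with $0<a\le A$ and masses $(1\pm x)/2$.

The modulus of the output $y$ is independent of the input. Given $|y|$, the sign of $y$ is the output of a binary symmetric channel with bias $\beta=\tanh(a|y|/\sigma^2)$. The entropy of a sign with mean $z$ is $\log2-\chi(z)$, where $\chi(z)=\sum_{j\ge1}z^{2j}/(2j(2j-1))$. Thus
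$$I(\pi)=\mathbb E[\chi(\beta)-\chi(x\beta)]\ge(1-x^2)\,\mathbb E\chi(\beta).$$
Here $\mathbb E\chi(\beta)$ is the mutual information for the uniform law on $\{\pm a\}$. Mutual information in a Gaussian channel is concave in the signal-to-noise ratio [19], so $\mathbb E\chi(\beta)\ge a^2I_*/A^2$. Finally, $\operatorname{Var}(\pi)=a^2(1-x^2)$. ∎

**Proof of part (a).** We bound risk by information through the chain rule, an idea familiar from [18].

Estimators with entries in $[-A,A]$ form a convex weak-$*$ compact set, on which each risk is convex and lower semicontinuous. By the minimax theorem, it suffices to bound the Bayes risk $r_B$, in squared Frobenius norm, of an arbitrary finitely supported prior on $\Theta(d,k,\ell)$.

Let $O_e$ be the observation at $e$, possibly an erasure. The $O_e$ are independent given $M^*$. Apply Lemma 6 to the law of $M^*_e$ given the other observations $O_{-e}$. This gives
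$$r_B\le\sum_e\mathbb E\operatorname{Var}(M^*_e\mid O_{-e})\le\frac{A^2}{\rho I_*}\sum_eI(M^*;O_e\mid O_{-e}).\tag{8}$$
Conditional independence also gives $I(M^*;O_e\mid O_{-e})\le I(M^*;O_e\mid O_T)$ for every set $T$ of entries not containing $e$.

Let $\zeta$ be the pair of partitions of $M^*$ into equal rows and equal columns. Its entropy is at most $\Lambda$. For any fixed set $E$ of entries, the chain rule gives
$$\sum_{e\notin E}I(M^*;O_e\mid O_{-e})\le I(M^*;O_{E^c}\mid O_E)\le\Lambda+I(M^*;O_{E^c}\mid O_E,\zeta).\tag{9}$$
Let $\widetilde M$ be the least-squares estimator over $\mathcal S(\zeta,d)$ computed from $O_E$. Mutual information is at most the average divergence from any reference law. Taking as reference the law of $O_{E^c}$ under $\widetilde M$, we bound the last term of (9) by
$$\rho\,\mathbb E\|\widetilde M-M^*\|_F^2/(2\sigma^2).$$

Now let $E$ contain each entry independently with probability $\epsilon$. Then $\widetilde M$ uses a sample of rate $\epsilon\rho$, and its excess loss on that sample is nonpositive. The first bound of Lemma 3 gives
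$$\mathbb E\|\widetilde M-M^*\|_F^2\le Cvd(k+\ell)/(\epsilon\rho).$$
Averaging (9) over $E$ yields
$$(1-\epsilon)\sum_eI(M^*;O_e\mid O_{-e})\le\Lambda+Cvd(k+\ell)/(\epsilon\sigma^2).$$
Together with (8), this proves (a). ∎

For part (b) we use the soft-covering lemma (see [20]). Let a channel have input $c$, output $T$ and information density $\iota(c;T)$. Draw a codebook $\mathcal C$ of $k_0$ independent copies of $c$, and transmit a uniformly chosen word. Then, for every $\tau$,
$$\mathbb E\,\mathrm{TV}(P_{T\mid\mathcal C},P_T)\le\mathbb P(\iota(c;T)>\tau)+\tfrac12\sqrt{e^\tau/k_0}.\tag{10}$$
To see this, split the density ratio $k_0^{-1}\sum_ae^{\iota(c_a;T)}$ at $\iota=\tau$. Bound the upper part by its mean and the lower part by its variance.

**Proof of part (b).** The upper bound follows from (a) and the zero estimator. For the lower bound, fix $\epsilon\in(0,1)$. The hypotheses force $d,k,\ell\to\infty$.

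*Parameters.* Let $\omega\to\infty$ so slowly that $R=\lceil\omega^2\log(k\ell)\rceil$ satisfies $R=o(d)$ and $\log R=o(\log(k\wedge\ell))$. Take $R$ row strips of height $h=\lfloor n/R\rfloor$ and $R$ column strips of width $w=\lfloor m/R\rfloor$, both indexed modulo $R$. Put
$$b_x=\min\{w,\lceil1/(\omega\rho)\rceil\},\qquad b_y=\min\{h,\lceil1/(\omega\rho)\rceil\},\qquad\theta=(1-\epsilon)\min\{1,I_*s/\Lambda\},$$
$$r_x=\Big\lfloor\frac{\theta\log k}{\rho I_*b_x}\Big\rfloor,\qquad r_y=\Big\lfloor\frac{\theta\log\ell}{\rho I_*b_y}\Big\rfloor .$$
Then
$$r_x+r_y\le\frac\theta{\rho I_*}\Big(\frac{\log k}w+\frac{\log\ell}h\Big)+\frac{\omega\log(k\ell)}{I_*}\le(1-\epsilon+o(1))R,$$
so eventually $r_x+r_y\le R$.

*The prior.* Draw $k_0=\lfloor(k-1)/(2R)\rfloor$ independent uniform words in $\{\pm A\}^{r_x}$, and let each row choose one of them independently and uniformly. A row in strip $a$ writes its $j$th letter on the first $b_x$ columns of column strip $a+j$.

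Likewise, each column chooses one of $\lfloor(\ell-1)/(2R)\rfloor$ random words in $\{\pm A\}^{r_y}$. A column in strip $b$ writes its $j$th letter on the first $b_y$ rows of row strip $b-r_x-j$.

Call the written entries *active*, and set all others to zero. No entry is written twice, since $r_x+r_y\le R$. The part written by rows has at most $R$ distinct nonzero columns, and the other part has at most $R$ distinct nonzero rows. So the rank is at most $2R\le d$.

A row is determined by its strip, its word, and whether it is among the first $b_y$ rows of its strip. Hence there are at most $2Rk_0+1\le k$ distinct rows, and similarly at most $\ell$ distinct columns.

The number of active entries is $Rhr_xb_x+Rwr_yb_y$. Rounding $r_x,r_y$ loses at most $nb_x+mb_y\le2\min\{nm/R,(n+m)/\rho\}$ entries. The number is therefore
$$(1-\epsilon-o(1))\min\{nm,\Lambda/(\rho I_*)\}.\tag{11}$$

*The risk of an active entry.* Reveal both codebooks, which can only reduce the risk. Consider letter $j$ of the word $c$ of some row. The only relevant data are then the observations $y$ on the entries written by that row. Apply (10) to $T=(y,c(j))$.

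The information density is $\log2+\sum_{j'\ne j}\iota_{j'}$, where the $\iota_{j'}$ are the independent information densities of the other letters. Each has mean at most $b_x\rho I_*$. Each vanishes unless some copy of its letter is observed, which has probability at most $b_x\rho$. Given the observation pattern, $\iota_{j'}\le\log2$ and $\mathbb P(\iota_{j'}<-u)\le e^{-u}$. Thus $\mathbb E\iota_{j'}^2\le3b_x\rho$.

The sum of the $\iota_{j'}$ therefore has mean at most $(1-\epsilon)\log k$ and variance at most $3(\log k)/I_*$. Take $\tau=(1-\epsilon/2)\log k$. By Chebyshev's inequality and $\log k_0\sim\log k$, the right side of (10) tends to zero.

When $T\sim P_T$ is independent of the codebook, every estimator of $c(j)$ from $(y,\mathcal C)$ has risk at least $(1-b_x\rho)A^2=(1-o(1))A^2$. We may restrict estimators to $[-A,A]$, so the loss is at most $4A^2$. Hence the risk under our prior is also at least $(1-o(1))A^2$, uniformly over these entries.

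The same argument applies to the entries written by columns. Multiply by (11) and let $\epsilon\to0$. ∎

### E. Proof of Theorem 4

Normalize the weights to symmetric probability measures $\mu$ and $\nu$ on ordered pairs of rows and of columns, absorbing the scales into $p_X$ and $p_Y$. Their marginals are at most $\kappa/n$ and $\kappa/m$. Up to an additive constant, (1) equals $L(XY^T)+P(X,Y)$, where $P=P_X+P_Y$ and
$$P_X=\alpha\|X\|_F^2+\int p_X(\|x_i-x_{i'}\|)\,d\mu ,$$
with $P_Y$ defined likewise. For a matrix $B$, define $\nabla B=B_{ij}-B_{i'j}-B_{ij'}+B_{i'j'}$ as an element of $L^2(\mu\otimes\nu)$. Then
$$\|\nabla B\|_{L^2}\le4\kappa\|B\|_F/\sqrt{nm}.\tag{12}$$

**The true matrix.** Let $q$ be the power of two in $(d/2,d]$, and let $F$ be the Sylvester–Hadamard matrix of order $q$. For $\epsilon\le1/(16\kappa)$ to be chosen later, put
$$\delta=\min\big\{A,\epsilon\sigma\sqrt{d/(\rho m)}\big\},\qquad M^*_{ij}=\delta F_{z_iz'_j}.$$
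Here $z$ and $z'$ label equipartitions of the rows and columns into $q$ classes. Thus $M^*\in\Theta(d,d,d)$.

With $\mathbf e_a$ the standard basis vectors, put $f=\mathbf e_{z_i}-\mathbf e_{z_{i'}}$ and $f'=\mathbf e_{z'_j}-\mathbf e_{z'_{j'}}$. Then $\nabla M^*=\delta f^TFf'$. Each class contains at most a fraction $2/q$ of the indices, so
$$\Sigma=\int ff^Td\mu\preceq\frac{8\kappa}qI,\qquad\Sigma'=\int f'f'^Td\nu\preceq\frac{8\kappa}qI.\tag{13}$$

Randomly permute the indices and the class names, independently for rows and columns. A given pair is separated with probability at least $1/2$. Given separation, $\mathbb Eff^T=2J/(q-1)$, where $J=I-\mathbf 1\mathbf 1^T/q$. Since $\|JFJ\|_F=q-1$, the average of
$$\|\nabla M^*\|_{L^2}^2=\delta^2\operatorname{tr}(\Sigma F\Sigma'F^T)$$
is at least $\delta^2$. Fix labels for which $\|\nabla M^*\|_{L^2}\ge\delta$.

Take $U,V,S$ from Lemma 5 with $r=\lfloor d/2\rfloor$, and put $H=\delta S/(128\kappa)$. The key point is that this noise-fitting matrix is almost as cheap as any accurate estimate.

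**Lemma 7.** *If $\|XY^T-M^*\|_F\le\epsilon\delta\sqrt{nm}$, then $H=X'Y'^T$ for some factors with $d$ columns satisfying $P(X',Y')\le256\kappa^2P(X,Y)$.*

*Proof.* Put $\eta=1/(64\kappa)$. Choose a quantile $a$ with
$$\mu(\|x_i-x_{i'}\|>a)\le\eta\le\mu(\|x_i-x_{i'}\|\ge a),$$
and choose $b$ likewise for $Y$. Let $D_x$ and $D_y$ be the sets of pairs at distance at most $a$ and at most $b$, and put $D=D_x\times D_y$.

*The product $ab$ is large.* By (13), fixing either pair and integrating $(\nabla M^*)^2$ over the other gives at most $16\kappa\delta^2$. Hence
$$\int_D(\nabla M^*)^2\ge\delta^2-32\kappa\eta\delta^2=\delta^2/2.$$
By (12), $\|\nabla(XY^T-M^*)\|_{L^2}\le\delta/4$. Cauchy–Schwarz then gives
$$\frac{\delta^2}4\le\int_D\nabla(XY^T)\,\nabla M^*=\delta\operatorname{tr}(GFG'^T),$$
where $G=\int_{D_x}(x_i-x_{i'})f^Td\mu$ and $G'=\int_{D_y}(y_j-y_{j'})f'^Td\nu$.

Applying Cauchy–Schwarz and (13) to each row gives $\|G\|_F^2\le8\kappa a^2/q$ and $\|G'\|_F^2\le8\kappa b^2/q$. Since $\|F\|_{\rm op}=\sqrt q$, we obtain
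$$ab\ge\delta\sqrt q/(32\kappa).$$

*Some range of distances is cheap.* We have $\int\|x_i-x_{i'}\|^2d\mu\le4\kappa\|X\|_F^2/n$. Averaging over the pairs at distance at least $a$, we find $a'\ge a$ with
$$p_X(a')+\alpha na'^2/(4\kappa)\le P_X/\eta .$$
By unimodality, $p_X\le p_X(a')$ on all of $[0,a']$ or on all of $[a',\infty)$. So for some $a''\in\{a'/2,a'\}$ we have $p_X\le p_X(a')$ on $[a'',2a'']$. Define $b''$ likewise. Then
$$\theta:=\frac{\delta\sqrt r}{128\kappa\,a''b''}\le1 .$$

*The factorization.* Put $X'=a''(U,0)$ and $Y'=b''(\theta V,\sqrt{1-\theta^2}\,V)$, adding a zero column if $d$ is odd. Then $X'Y'^T=H$. The rows of $X'$ have norm at most $a''$, and their nonzero distances lie in $[a'',2a'']$. The penalty of $X'$ is therefore at most
$$p_X(a')+\alpha na'^2\le(4\kappa/\eta)P_X=256\kappa^2P_X.$$
The same argument applies to $Y'$. ∎

**Proof of Theorem 4.** Seginer's theorem [21] states that a matrix with i.i.d. centered entries has expected operator norm at most $C$ times the expected largest Euclidean norm of a row or column. Since $\mathbb Ee^{W_e^2/4}\le e^\rho$ and $\rho n\ge\log n$, it gives $\mathbb E\|W\|_{\rm op}\le C\sqrt{\rho n}$.

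By Lemma 5 and the Markov and Chebyshev inequalities, each of the following fails with probability at most $1/8$:
$$|\Omega|\le8s,\qquad\langle W,S\rangle\ge n\sqrt{\rho mr}/18,\qquad\|W\|_{\rm op}\le C\sqrt{\rho n},\qquad|\langle W,M^*\rangle|\le3\delta\sqrt s .$$
Assume that all four hold. Suppose, for a contradiction, that some global minimizer $(X,Y)$ satisfies the hypothesis of Lemma 7.

Comparison with $(0,0)$ gives $P(X,Y)\le L(0)-L(XY^T)$. Comparison with $(X',Y')$ then gives
$$L(0)-L(H)\le256\kappa^2\big(L(0)-L(XY^T)\big).\tag{14}$$
Both competitors have entries in $[-A,A]$, so (14) also holds for the constrained problem.

Put $Q=\sigma\delta n\sqrt{\rho md}$, so that $s\delta^2\le\epsilon Q$. Using $r\ge d/3$, we get
$$L(0)-L(H)\ge2\sigma\langle W,H\rangle-3\delta^2|\Omega|\ge(c/\kappa-24\epsilon)Q.$$
On the other hand,
$$\begin{aligned}L(0)-L(XY^T)&\le\delta^2|\Omega|+2\sigma\langle W,M^*\rangle+2\sigma\|W\|_{\rm op}\sqrt{2d}\,\epsilon\delta\sqrt{nm}\\&\le\big(C\epsilon+6/\sqrt{nd}\big)Q .\end{aligned}$$
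These bounds contradict (14) when $\epsilon$ is a sufficiently small multiple of $\kappa^{-3}$ and $n\ge C\kappa^6$.

Every global minimizer therefore has mean squared error greater than
$$\epsilon^2\delta^2\ge\epsilon^4\min\{A^2,\sigma^2dn/s\}.$$
Since $n\ge m$, the theorem follows. ∎
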